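# A Short Convergence Proof for a Decomposition Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods train a support vector machine (SVM) by changing a few variables at a time. Chang, Hsu, and Lin proved that every limit point of one such method is stationary, assuming only that the objective is continuously differentiable. We give a short, self-contained proof of their theorem. One identity handles the working set, and one inequality, which is the definition of a nearest point, handles the step size. The proof also covers the bound-constrained formulation.

## 1 Introduction

Training a support vector machine on $n$ examples with labels $a_i\in\{1,-1\}$ leads to the quadratic program

$$
\min\ \tfrac12 x^TQx-e^Tx\quad\text{subject to}\quad a^Tx=0,\quad 0\le x_i\le C,\ \ i=1,\dots,n. \tag{1.1}
$$

Here $Q$ is positive semidefinite, $e=(1,\dots,1)^T$, and $0<C<\infty$. Since $Q$ is often too large to store, a decomposition method updates only a small *working set* of variables in each iteration.

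Chang, Hsu, and Lin [1999] select the working set by minimizing the linearized objective over sparse feasible moves. They then require as much progress as a projected gradient step on that set would make. Their main result (Theorem 3.4 there) says that all limit points are stationary, for any continuously differentiable objective. Their proof has three stages. First, the multipliers of a linear program are used to compare sparse moves with arbitrary ones. Second, following Calamai and Moré [1987], monotonicity properties of the projection are used to show that the residual, the length of the projected step divided by the step size, tends to zero. Third, the variational inequality of the projection converts this limit into stationarity.

Hush and Scovel [2003] and List and Simon [2007] developed the first stage into a theory of rate certifying working sets for convex quadratic programs. Beck *et al.* [2018] treat such working sets together with proximal gradient steps, for convex problems with a Lipschitz gradient. Other selection and step rules are analyzed in [Lin, 2001; Tseng and Yun, 2009; Beck, 2014].

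For projected gradient methods without a Lipschitz assumption, the closest recent analyses are those of Kanzow and Mehlitz [2022] and Olikier and Waldspurger [2024]. The former again shows that the residual vanishes, by comparing the lengths of an accepted and a rejected step. The latter argues near a nonstationary point, as we will, and uses an angle condition on a window of step sizes. Both allow nonconvex feasible sets, but they project onto one fixed set and take the projected point as the next iterate. We know of no later proof of the theorem of Chang *et al.* in its full generality.

Our proof does not use the residual. Near a nonstationary point, we show that the linearized objective decreases by at least a constant times $\min\{\alpha,1\}$, for *every* step size $\alpha$. This bound applies separately to the accepted and the rejected step, so the two never have to be compared. The individual devices have precedents, which we credit where they occur. The contribution is the shorter route to the theorem.

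Section 2 states the algorithm and treats the working set. Section 3 proves convergence, Section 4 covers bound constraints, and Section 5 compares the proof with the original.

## 2 The Algorithm and Its Working Set

We consider

$$
\min f(x),\quad x\in\Omega\equiv\{x\mid a^Tx=0,\ 0\le x_i\le C,\ i=1,\dots,n\}, \tag{2.1}
$$

where $f:R^n\to R$ is continuously differentiable on $\Omega$. The set $\Omega$ is convex and compact, with diameter at most $D\equiv C\sqrt n$. We write $e_i$ for the $i$th unit vector and $g_k\equiv\nabla f(x_k)$ for the gradient at the $k$th iterate.

**Definition 2.1** *We call $x^*\in\Omega$ stationary if no $z\in\Omega$ has $\nabla f(x^*)^T(z-x^*)<0$.*

For convex $f$, as in (1.1), the stationary points are the minimizers. In our notation, the algorithm of Chang *et al.* is as follows.

**Step 1:** Fix an integer $q$ with $2\le q\le n$, constants $\mu_1,\mu_2\in(0,1)$, $\gamma_1>0$, $\gamma_2\ge0$, and a point $x_1\in\Omega$. Put $k=1$.

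**Step 2:** Let $d_k$ be any solution of

$$
\min\ g_k^Td\quad\text{subject to}\quad x_k+d\in\Omega,\quad |\{i\mid d_i\ne0\}|\le q. \tag{2.2}
$$

Stop if $d_k=0$. Otherwise the working set $B_k$ is the support of $d_k$, and
$$\Omega_k\equiv\{x\in\Omega\mid x_i=(x_k)_i\text{ for }i\notin B_k\}.$$

**Step 3:** Let $\tilde g_k$ agree with $g_k$ on $B_k$ and vanish elsewhere. For $\alpha>0$, let $x_k+s_k(\alpha)$ be the point of $\Omega_k$ nearest to $x_k-\alpha\tilde g_k$. Choose $\alpha_k>0$ with

$$
f(x_k+s_k(\alpha_k))\le f(x_k)+\mu_1 g_k^Ts_k(\alpha_k), \tag{2.3}
$$

such that either $\alpha_k\ge\gamma_1$, or $\alpha_k\ge\gamma_2\bar\alpha_k>0$ for some "rejected" step size $\bar\alpha_k$ satisfying

$$
f(x_k+s_k(\bar\alpha_k))> f(x_k)+\mu_2 g_k^Ts_k(\bar\alpha_k). \tag{2.4}
$$

**Step 4:** Take any $x_{k+1}\in\Omega_k$ with $f(x_{k+1})\le f(x_k+s_k(\alpha_k))$. Increase $k$ and return to Step 2.

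The vectors $d_k$ and $s_k(\alpha)$ vanish outside $B_k$, so their inner products with $g_k$ and $\tilde g_k$ coincide. In particular, either gradient may be written in (2.3).

The original Step 1 prints $\gamma_1\ge0$, but the original proof uses $\gamma_1>0$, and the theorem is false without it. For example, let $n=q=2$, $a=(1,-1)^T$, $C=1$, and $f(x)=-e^Tx$. Then $\gamma_1=0$ permits $\alpha_k=2^{-k-1}$ and $x_k=(\frac12-2^{-k})e$, whose limit is not stationary.

We need one fact about Step 2, namely the inequality in Lemma 2.3 of Chang *et al.* We prove it by splitting a feasible move into feasible moves of two variables. Such *conformal* decompositions go back to Rockafellar [1969], and Tseng and Yun [2009] use them to analyze working sets. Since we do not need to keep the number of terms small, the product weights familiar from transportation problems give a closed formula.

**Lemma 2.2** *For every $z\in\Omega$, $\;n^2g_k^Td_k\le g_k^T(z-x_k)$.*

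**Proof.** As $d=0$ is feasible for (2.2), we have $g_k^Td_k\le0$. We may therefore assume $w\equiv z-x_k\neq0$. Let $I=\{i\mid a_iw_i>0\}$ and $J=\{j\mid a_jw_j<0\}$. Since $a^Tw=0$, the sums $\sum_{i\in I}|w_i|$ and $\sum_{j\in J}|w_j|$ have a common value $M>0$. Hence

$$
w=\sum_{i\in I,\,j\in J}w^{ij},\qquad w^{ij}\equiv\frac{|w_j|}{M}\,w_ie_i+\frac{|w_i|}{M}\,w_je_j. \tag{2.5}
$$

We have $a^Tw^{ij}=0$, and each coordinate of $x_k+w^{ij}$ lies between the corresponding coordinates of $x_k$ and $z$. Thus each $w^{ij}$ is feasible for (2.2), and $g_k^Tw\ge|I||J|\,g_k^Td_k\ge n^2g_k^Td_k$. $\square$

In particular, $d_k=0$ only if $x_k$ is stationary. From now on we assume that the algorithm does not stop.

## 3 Proof of Convergence

We compare the projected point with the points of the segment from $x_k$ to $x_k+d_k$. Comparison with a segment is a known device in rate estimates for convex problems [Nesterov, 2013; Beck *et al.*, 2018]. Part (a) below is standard; see, for example, Proposition 2.1 of Olikier and Waldspurger [2024].

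**Lemma 3.1** *Let $\alpha>0$ and $s=s_k(\alpha)$.*

*(a) We have $g_k^Ts\le0$ and $\|s\|\le2\alpha\|g_k\|$.*

*(b) If $g_k^Td_k\le-\delta$ with $0<\delta\le D^2$, then $-g_k^Ts\ge\dfrac{\delta^2}{2D^2}\min\{\alpha,1\}$.*

**Proof.** For $t\in[0,1]$, the point $x_k+td_k$ lies in $\Omega_k$. By the definition of $s$, therefore, $\|s+\alpha\tilde g_k\|^2\le\|td_k+\alpha\tilde g_k\|^2$. Expanding and using $\|d_k\|\le D$ gives

$$
\|s\|^2+2\alpha g_k^Ts\le t^2D^2+2\alpha t\,g_k^Td_k. \tag{3.1}
$$

For (a), take $t=0$ to get $\|s\|^2\le-2\alpha g_k^Ts\le2\alpha\|g_k\|\|s\|$.

For (b), take $t=(\delta/D^2)\min\{\alpha,1\}$. Then $tD^2\le\alpha\delta$, so the right side of (3.1) is at most $-\alpha t\delta$. Hence $-g_k^Ts\ge t\delta/2$. $\square$

**Theorem 3.2** (Chang, Hsu, and Lin) *If $f$ is continuously differentiable on $\Omega$, then all limit points of $\{x_k\}$ are stationary.*

**Proof.** By (2.3), Step 4, and Lemma 3.1(a), the sequence $\{f(x_k)\}$ is nonincreasing. It is bounded below because $\Omega$ is compact, so $f(x_k)-f(x_{k+1})\to0$.

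Suppose that $x_k\to x^*$ along a subsequence $K$, and that $\nabla f(x^*)^T(z-x^*)<0$ for some $z\in\Omega$. In what follows, $k\in K$ is large and limits are taken along $K$. Since $g_k^T(z-x_k)$ has a negative limit, Lemma 2.2 gives $g_k^Td_k\le-\delta$ for a fixed $\delta\in(0,D^2]$. By Lemma 3.1(b), with $c=\delta^2/(2D^2)$,

$$
-g_k^Ts_k(\alpha)\ge c\min\{\alpha,1\}\qquad\text{for all }\alpha>0. \tag{3.2}
$$

Apply (3.2) first to the accepted step. With (2.3) and Step 4, it gives

$$
\mu_1c\min\{\alpha_k,1\}\le f(x_k)-f(x_{k+1})\to0,
$$

so $\alpha_k\to0$. Eventually $\alpha_k<\gamma_1$, and the second alternative in Step 3 must hold. Thus $\gamma_2>0$, and there are rejected step sizes with $0<\bar\alpha_k\le\alpha_k/\gamma_2\to0$.

Now apply (3.2) to the rejected step $\bar s_k\equiv s_k(\bar\alpha_k)$. By the mean value theorem, $f(x_k+\bar s_k)-f(x_k)=\nabla f(\xi_k)^T\bar s_k$ for some $\xi_k\in\Omega$ between $x_k$ and $x_k+\bar s_k$. Using (3.2), (2.4), and Lemma 3.1(a) in turn,

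$$
\begin{aligned}
(1-\mu_2)\,c\,\bar\alpha_k&\le-(1-\mu_2)\,g_k^T\bar s_k\\
&<(\nabla f(\xi_k)-g_k)^T\bar s_k\\
&\le2\bar\alpha_k\|g_k\|\,\|\nabla f(\xi_k)-g_k\|.
\end{aligned} \tag{3.3}
$$

Since $\|\bar s_k\|\le2\bar\alpha_k\|g_k\|\to0$, both $\nabla f(\xi_k)$ and $g_k$ tend to $\nabla f(x^*)$. Dividing (3.3) by $\bar\alpha_k$ and passing to the limit gives $(1-\mu_2)c\le0$, a contradiction. $\square$

The same computation shows that Step 3 can be carried out at a nonstationary $x_k$ by the backtracking rule of Bertsekas [1976], when $\mu_1\le\mu_2$ and $0<\gamma_2<1$. For this fixed $k$, Lemmas 2.2 and 3.1 give (3.2) with some $c>0$, and (3.3) then shows that (2.4) fails for all small step sizes. Let $\alpha_k$ be the first of $\gamma_1,\gamma_1\gamma_2,\gamma_1\gamma_2^2,\dots$ for which it fails. Then (2.3) holds, and the preceding trial value, if there is one, serves as $\bar\alpha_k$.

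## 4 The Bound-constrained Formulation

Chang *et al.* also prove their theorem for

$$
\Omega=\{x\mid 0\le x_i\le C,\ i=1,\dots,n\}.
$$

In this case replace (2.5) by $w=\sum_i w_ie_i$. Each term is feasible for (2.2), so $g_k^Tw\ge n\,g_k^Td_k\ge n^2g_k^Td_k$, and Lemma 2.2 holds again. Apart from that lemma, Section 3 uses only that $\Omega$ is convex and compact with diameter at most $D$. Theorem 3.2 therefore holds for this formulation with the same proof.

## 5 Conclusion

We have proved the theorem of Chang, Hsu, and Lin for their full class of objectives, step sizes, and updates. No convexity of $f$, Lipschitz condition, or upper bound on $\alpha_k$ is assumed.

The identity (2.5) replaces their multiplier analysis, with its two extremal index choices and its case distinction. The inequality (3.1) replaces the three properties of projections that they quote from Calamai and Moré: the variational inequality, monotonicity of the projection, and monotonicity of $\|s_k(\alpha)\|/\alpha$. Their Theorem 3.3 on the residual, and the passage from it to stationarity, are no longer needed. Beyond compactness and the Cauchy–Schwarz inequality, the only outside result used is the mean value theorem.
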